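\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\Rep}{\mathtt{Rep}}
\newcommand{\Ext}{\mathtt{Extend}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal Ratios for Sliding-Window Submodular Maximization\\ under Matroid Constraints with Feasible Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study submodular maximization subject to $p$ matroid constraints over the last $W$ items of a stream. We consider algorithms that evaluate the objective only on feasible sets of stored items, and we allow their space to depend arbitrarily on $p$ and on the solution size $k$. For every $p\ge1$, the optimal approximation ratio with $o(\sqrt W)$ stored items is exactly $3/7$ for coverage functions, and exactly $1-1/\sqrt3\approx0.4226$ for nonnegative submodular functions, monotone or not. The lower bounds hold for randomized algorithms and one partition matroid. The example for coverage has rank three and seven points. The matching algorithms are deterministic and their space is independent of $W$, but it is enormous in $k$. The ratio rises to $1/2$ if we allow space proportional to $\sqrt W$ or, for coverage functions, queries on infeasible sets.
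\end{abstract}

\section{Introduction}

A summary of a data stream is often useful only if it describes recent data. The sliding window model captures this by requiring the summary to be chosen from the last $W$ items, using far less than $W$ space. When the quality of a summary is a submodular function, it is natural to ask how much this requirement costs in the approximation ratio.

Chen, Nguyen and Zhang~\cite{CNZ} showed that it costs at most a factor of about two. Building on smooth histograms~\cite{BO}, they convert a streaming $c$-approximation whose value never decreases into a sliding window $c/(2+\eps)$-approximation. For monotone functions they obtain $1/4-\eps$ under a cardinality constraint and, from a variant of the reduction and~\cite{CK}, about $1/(16p^2+4p)$ under $p$ matroid constraints. For a cardinality constraint, Epasto et al.~\cite{ELVZ} obtain $1/3-\eps$ with space independent of $W$, and $1/2-\eps$ with space proportional to $\sqrt W$.

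More is known in the standard streaming model, where $1/2$ cannot be beaten in sublinear space. For a cardinality constraint this was proved first for algorithms that query only feasible sets~\cite{NTM} and then in general~\cite{FNSZ}. Huang et al.~\cite{HKMY} proved it for a partition matroid. They also gave a feasible-query $(1/2-\eps)$-approximation for one matroid, with space exponential in the rank. The reduction turns that algorithm into a sliding window $(1/4-\eps)$-approximation. We are not aware of a published lower bound that separates the two models for this problem.

In this work we determine how far the matroid results of~\cite{CNZ} can be improved by feasible-query algorithms. As in~\cite{HKMY}, we ask for space that does not grow with the data, and we do not limit its dependence on the solution size $k$. The optimal ratios, in the worst case over $k$, are as follows. They do not depend on $p$.
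\begin{center}
\begin{tabular}{l|cc}
stored items, as a function of $W$ & $O(1)$ up to $o(\sqrt W)$ & $O(\sqrt W)$ up to $o(W)$\\ \hline
coverage functions & $3/7$ & $1/2$\\
monotone submodular functions & $1-1/\sqrt3$ & $1/2$\\
nonnegative submodular functions & $1-1/\sqrt3$ & $1/2$
\end{tabular}
\end{center}
Each ratio is attained up to any $\eps>0$. The hidden factors depend on $k,p,\eps$ and, as in~\cite{CNZ}, logarithmically on the range of the optimum. Thus expiration has a real cost, but a smaller one than the reduction pays. For coverage functions we also show that queries on infeasible sets raise $3/7$ to $1/2$. Feldman et al.~\cite{FNSZ} found that such queries help in two-player protocols but not in ordinary streams. Over sliding windows they help again.

The results have two limitations. First, the lower bounds apply only to feasible-query algorithms. Second, our algorithms serve to show that the lower bounds are tight. Their space bounds come from Ramsey's theorem, so they do not replace the algorithms of~\cite{CNZ,ELVZ} in practice.

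Several ingredients come from earlier work. Hiding optimal items among indistinguishable ones is the method of~\cite{NTM,HKMY}. A cell hidden in one of many phases also underlies a recent square-root lower bound for $k$-center~\cite{KC}. Representative sets for general matroids appear in~\cite{HKMY,HW}, local optimality for a smoothed objective in~\cite{FW}, and disjoint solutions for non-monotone streaming in~\cite{AEF}. Our use of Ramsey's theorem is a finite form of the method of indiscernibles~\cite{EM}.

\section{Preliminaries}

The objective $f$ is nonnegative and submodular, and $f(U|S)=f(S\cup U)-f(S)$. It is a \emph{coverage function} if each item is a set of nonnegatively weighted points and $f(S)$ is the weight of the union of $S$.

A set is \emph{feasible} if it is independent in each of $p$ matroids $\mathcal M_1,\dots,\mathcal M_p$. We are given a bound $k\ge2$ on the size of feasible sets. We truncate all matroids to rank at most $k$ and add the uniform matroid $\mathcal M_0$ of rank $k$, which does not change feasibility. We write $\cl_j$ for closure in $\mathcal M_j$. A \emph{flat} is a flat of any of these $p+1$ matroids, so every single item is a flat. For feasible $S$, an item $e$ lies outside all the flats $\cl_j(S)$ exactly when $e\notin S$ and $S+e$ is feasible.

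Items $e_1,e_2,\dots$ arrive one per time step, and the window consists of the last $W$. We write $\OPT$ for an optimal feasible subset of the window. As in~\cite{CNZ} we assume $1\le f(\OPT)\le M$ for a known $M$.

We use the element-store model of~\cite{HKMY}. An algorithm stores a set of items, and a discarded item is lost. It may query $f$ and the matroids on subsets of the stored items and the current item. It must output a feasible set of stored items from the window. It uses \emph{feasible queries} if it evaluates $f$ only on feasible sets. Our lower bounds count only stored items: computation and other memory are free, and expired items may be kept and queried.

We use Ramsey's theorem in its finite form. If the $r$-subsets of a sufficiently large set are colored with a given number of colors, then there is a \emph{homogeneous} subset of any prescribed size, that is, one whose $r$-subsets all have the same color.

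Finally, if the sets $R_1\setminus O,\dots,R_D\setminus O$ are pairwise disjoint, then $\sum_d f(R_d|O)\ge f(\bigcup_d R_d|O)\ge-f(O)$. Hence
\begin{equation}\label{eq:disjoint}
\textstyle\frac1D\sum_{d}f(O\cup R_d)\ge(1-\frac1D)f(O).
\end{equation}

\section{Lower Bounds}

\subsection{Hiding a Change in the Stream}

Our hard streams switch from one kind of item to another at a random time, and no feasible query detects the switch. The last items reveal that only the earlier kind was worth keeping.

\begin{definition}
A \emph{gadget of order $n$} is a monotone submodular function on the $3n+1$ \emph{kinds} $a_i,b_i,o_i$ ($i\in[n]$) and $z$. The kinds with index $i$ have class $i$, and $z$ has class $n+1$. We require:
\begin{itemize}
\item (Hiding) Among the sets with distinct classes that consist either of $a$'s and $b$'s, or of $a$'s and a single $o$, the value depends only on the size.
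\item (Absorption) $f(\{z,b_1,\dots,b_n\})=f(\{z\})$.
\end{itemize}
Its \emph{ratio} is $\rho=f(\{z\})/f(\{z,o_1,\dots,o_n\})$.
\end{definition}

\begin{lemma}\label{lem:hide}
Take a gadget of order $n$ and ratio $\rho$, and let $m=\lfloor\sqrt{W-1}/n\rfloor\ge1$. Consider streams of copies of its kinds, where a feasible set has at most one item per class. Every randomized feasible-query algorithm that stores at most $\mu$ items has expected ratio at most $\rho+2\mu/m$ on some such stream.
\end{lemma}

\begin{proof}
The value of a set of items is the value of its set of kinds. This is monotone and submodular, and it is a coverage function if the gadget is. An item reveals only its class and arrival time.

The stream starts with $m$ blocks. Each block has $n$ segments, and its $i$th segment has $nm$ items of class $i$. Choose $s\in[m]$ uniformly. Items of class $i$ have kind $a_i$ in blocks $1,\dots,s$ and kind $b_i$ in later blocks. The exception is one uniformly random item in the $i$th segment of block $s$, which has kind $o_i$. After the blocks, append copies of $z$ until the window starts at the first item of block $s$. Since $n^2m^2<W$, this window contains $z$ and all the $o_i$.

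By averaging, it suffices to consider a deterministic algorithm. Its \emph{reference run} is its run on $m$ blocks consisting of $a$'s only. Call the random choices \emph{good} if, in the reference run,
\begin{itemize}
\item for each $i$, the position of $o_i$ is not stored at the end of its segment, and
\item no position of block $s$ is stored at the end of block $m$.
\end{itemize}
The reference run does not depend on the choices. So they fail to be good with probability at most $n\cdot\mu/(nm)+\mu/m=2\mu/m$.

For good choices, the actual run agrees with the reference run through block $m$. Indeed, as long as they agree, each $o_i$ is discarded before another $o$ or any $b$ arrives. The hiding property then gives the next feasible query the same answer in both runs. So the algorithm retains nothing from block $s$. Earlier blocks have expired at the end, and the output consists of $b$'s and $z$. By absorption its value is at most $f(\{z\})$.
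\end{proof}

\subsection{Two Gadgets}

\begin{lemma}\label{lem:seven}
There is a coverage gadget of order $2$ with ratio $3/7$.
\end{lemma}

\begin{proof}
On seven points of unit weight, let $z=\{0,3,4\}$ and
\[
a_1=\{0,1\},\quad a_2=\{0,2\},\quad b_1=\{0,3\},\quad b_2=\{0,4\},\quad o_1=\{2,5\},\quad o_2=\{1,6\}.
\]
Each of these six sets has value $2$, and each pair in the hiding property has value $3$. The set $z$ contains $b_1$ and $b_2$, while $z,o_1,o_2$ cover all seven points.
\end{proof}

\begin{lemma}\label{lem:gadget}
There is a gadget of order $n$ with ratio $1-1/\sqrt3+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $\theta=\sqrt3-1$. For $0\le j<2n$, let $q_j$ be the number $1-(j-\theta n)/\sqrt n$ clipped to the interval $[n^{-1/2},1]$. Define
\[
\kappa_j=\sum_{i=j}^{2n-1}q_i,\qquad \lambda_j=\sum_{i<j}(1-q_i)=j-\kappa_0+\kappa_j,\qquad
\Gamma(\alpha,\beta,\omega)=n\beta+\sum_{j<\alpha+\beta}\kappa_j+\mathbf 1_{\omega>0}\,\lambda_\alpha .
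\]
Note that $\Gamma$ is nondecreasing in each argument. A set with $\alpha$ of the $a$'s, $\beta$ of the $b$'s and $\omega$ of the $o$'s has value
\[
f=n\alpha+\omega(n+\kappa_0-\alpha)+
\begin{cases}\Gamma(\alpha,\beta,\omega)&\text{if it does not contain }z,\\ \Gamma(n,n,n)&\text{if it contains }z.\end{cases}
\]
This is monotone because $\alpha,\omega\le n$.

For submodularity we check that all second differences are nonpositive. Those involving $z$ are, because $\Gamma$ is nondecreasing. When $z$ is present, the only nonzero second difference is $-1$, in the pair $(\alpha,\omega)$. When $z$ is absent they are:
\[
\begin{array}{ll@{\qquad\quad}ll}
(\alpha,\alpha):&-q_{\alpha+\beta}+\mathbf 1_{\omega>0}(q_\alpha-q_{\alpha+1}),&(\alpha,\beta),(\beta,\beta):&-q_{\alpha+\beta},\\
(\alpha,\omega):&-1+\mathbf 1_{\omega=0}(1-q_\alpha),&(\omega,\omega):&-\mathbf 1_{\omega=0}\lambda_\alpha,
\end{array}
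\]
and $0$ in $(\beta,\omega)$. The first is nonpositive since $q_\alpha-q_{\alpha+1}\le n^{-1/2}\le q_{\alpha+\beta}$, and the others clearly are.

A set of $a$'s and $b$'s has a value that depends only on $\alpha+\beta$. Adding one $o$ to $\alpha$ of the $a$'s gains $n+\kappa_0-\alpha+\lambda_\alpha=n+\kappa_\alpha$, as does adding another $a$. This proves hiding, and absorption is immediate. Finally $\kappa_j=(\theta n-j)_+ +O(\sqrt n)$, so the ratio is
\[
\frac{\Gamma(n,n,n)}{\Gamma(n,n,n)+n(n+\kappa_0)}=\frac{1+\theta^2/2}{2+\theta+\theta^2/2}+O(n^{-1/2})=\frac{3-\sqrt3}{3}+O(n^{-1/2}).\qedhere
\]
\end{proof}

Combining the three lemmas gives the following.

\begin{theorem}\label{thm:lower}
A randomized feasible-query algorithm that stores at most $\mu\ge1$ items has worst-case expected ratio at most
\begin{itemize}
\item $3/7+O(\mu/\sqrt W)$ for coverage functions and a partition matroid of rank $3$;
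\item $1-1/\sqrt3+O(k^{-1/2}+k\mu/\sqrt W)$ for monotone submodular functions and a partition matroid of rank $k$.
\end{itemize}
The bounds hold with $M=7$ and $M=O(k^2)$, respectively.
\end{theorem}

The limit $1/2$ in the table is the usual hiding argument. Let $W-1$ items of one class cover the point $0$, except for a random one that covers the point $1$. Then send an item of a second class that covers $0$. Feasible queries reveal nothing before the last item, so the expected ratio is at most $1/2+\mu/(W-1)$.

\section{Algorithms}

Fix a large integer $D$ and put $\eta=1/D$. We run one copy of each algorithm for every scale $\Lambda=1,2,4,\dots,2^{\lceil\log_2M\rceil}$, on the function $f/\Lambda$. At a query we return the best feasible set of stored items in the window. We analyze the copy for which, after scaling,
\[
1/2<f(\OPT)\le1,
\]
and write $\ALG$ for the scaled value of the output.

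We also use integers $E,r,R,N,L$, chosen in this order and depending only on $k,p,\eta$. We set
\[
R=(k+3)r+1,\qquad N=(p+1)(r+1)^{k+1}+kD.
\]
We take $E\ge2kD$, $r$ and $L$ large enough for the applications of Ramsey's theorem below.

\subsection{Representatives}

The \emph{rounded value} of $S$ is $\min\{f(S),3\}$ rounded down to a multiple of $\eta$. If two sets have the same rounded value and one of them is a feasible subset of the window, then their values differ by less than $\eta$.

\begin{definition}
The \emph{signature} of a list of items records, for every set of positions, the rank of those items in each matroid and, if they are feasible, their rounded value. The \emph{type} of $e$ over a list $X$ is the signature of $X\circ e$. A set $C$ \emph{dominates} $e$ if every union of at most $N$ flats that contains $C$ also contains $e$.
\end{definition}

Domination can be tested with the matroid oracles, since it suffices to consider flats spanned by subsets of $C$. For a fixed list $X$, the process $\Rep(X)$ reads items and keeps an item unless the kept items of the same type over $X$ dominate it.

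\begin{lemma}\label{lem:rep}
The number of items kept by $\Rep(X)$ is bounded in terms of $|X|,k,p,\eta,N$. Once it has read $e$, for any $N$ or fewer flats that miss $e$, it holds an item that has the type of $e$ and lies outside these flats.
\end{lemma}

\begin{proof}
The second claim follows from the definition of domination. For the first, there are boundedly many types, so fix one. For each kept item of this type, choose at most $N$ flats that miss it and cover the earlier ones. Color a pair of kept items by the index and the matroid of a flat, chosen for the later item, that contains the earlier one. In a homogeneous set, each item after the first lies outside the closure of its predecessors in one fixed matroid. Such a set has at most $k+1$ items, and Ramsey's theorem gives the bound.
\end{proof}

The process $\Ext(Z)$ runs $\Rep(Z)$. Whenever a running process $\Rep(X)$ with $|X|<|Z|+k-1$ keeps an item $x$, it also starts $\Rep(X\circ x)$ on the subsequent items. It stores its \emph{base} $Z$ and boundedly many other items.

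\begin{lemma}\label{lem:ext}
Let $C\subseteq Z$, a set $O'$ of items read by $\Ext(Z)$, and a set $K$ be pairwise disjoint with feasible union. Let $G$ be a set of at most $kD$ items disjoint from $O'$. Then there is a set $J$ of kept items, each read no later than the last item of $O'$, such that $J$ avoids $C\cup K\cup G$ and $C\cup J\cup K$ is feasible. Moreover, if $C\cup J\cup O'$ lies in the window, then
\[
f(O'|C\cup J)\le f(J|C)+k\eta .
\]
\end{lemma}

\begin{proof}
Let $o_1,o_2,\dots$ be the items of $O'$ in reading order. We replace them one at a time by items $x_1,x_2,\dots$, preserving feasibility. Apply Lemma~\ref{lem:rep} to $\Rep(Z\circ x_1\circ\dots\circ x_{i-1})$ just after it reads $o_i$. This gives an item $x_i$ of the same type as $o_i$ that avoids $G$ and the $p+1$ closures of $C\cup K\cup\{x_1,\dots,x_{i-1},o_{i+1},\dots\}$.

Start with $J_0=\emptyset$. Put $J_i=J_{i-1}+x_i$ if $f(x_i|C\cup J_{i-1})>0$, and $J_i=J_{i-1}$ otherwise. For the final set $J$, submodularity gives
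\[
f(O'|C\cup J)\le\sum_{i:\,o_i\notin J}f(o_i|C\cup J_{i-1})\le\sum_i\bigl(f(x_i|C\cup J_{i-1})_+ +\eta\bigr)\le f(J|C)+k\eta.\qedhere
\]
\end{proof}

\subsection{Space Independent of the Window Size}

\begin{theorem}\label{thm:upper}
There is a function $g$ and a deterministic feasible-query algorithm for nonnegative submodular maximization subject to $p$ matroid constraints over sliding windows that achieves a $(1-1/\sqrt3-\eps)$-approximation and stores at most $g(k,p,\eps)\log(2M)$ items.
\end{theorem}

Like the reduction of~\cite{CNZ}, the algorithm keeps a set of \emph{checkpoints} (time steps) and prunes some of them. The difference is that it compares whole signatures instead of single values.

For each nonempty set $S$ of at most $R$ checkpoints it maintains a list $Y(S)$. Let $X(T)$ be the concatenation of the lists $Y(S)$ over all nonempty $S\subseteq T$, in colexicographic order. If $u=\max S$, then $Y(S)$ is the list of items kept by $\Rep(X(S-u))$, started at time $u$ with its argument frozen at that time.

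The \emph{color} of a set $T+c$ of $R+1$ checkpoints with $c>\max T$ consists of the lengths of the lists $Y(S)$, $S\subseteq T$, and the signature of $X(T)$. These are taken just before $e_c$ is read, so a color never changes. Each checkpoint also owns a \emph{record}, which is a process $\Ext$.

\medskip\noindent\textbf{Algorithm 1.} At time $c$:
\begin{enumerate}
\item Add the checkpoint $c$ with the record $\Ext(\emptyset)$. Start the lists $Y(S)$ with $\max S=c$.
\item Delete expired checkpoints. Deleting a checkpoint $u$ deletes its record and all lists $Y(S)$ with $u\in S$.
\item While there is a homogeneous set $H$ of $2L+1$ checkpoints, do the following. Let $h$ be its median and let $h^+$ be the checkpoint immediately after $h$. Replace the record of $h^+$ by a new process $\Ext(Z)$, where $Z$ consists of all items in the lists $Y(\cdot)$ that arrived at or after $h^+$. Delete $h$.
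\item Pass $e_c$ to all processes.
\end{enumerate}

The space is easy to bound. By Lemma~\ref{lem:rep} and induction on $|S|$, the lists have bounded length, so there are boundedly many colors. After Step~3 there is no homogeneous set of size $2L+1$, so the number of checkpoints is bounded. Hence the bases $Z$ and the records have bounded size. All these bounds depend only on $k,p,\eta$.

We turn to correctness. Let the window start at time $w$. Consider the record of the first checkpoint at or after $w$, and let $c$ be the time at which this record was created. Split $\OPT$ into the items $O_1=\{o_1,\dots,o_n\}$ that arrived before $c$ and the remaining items $O_2$.

If $n=0$, apply Lemma~\ref{lem:ext} $D$ times with $C=K=\emptyset$, each time letting $G$ consist of the previously chosen items outside $\OPT$. By~\eqref{eq:disjoint} we get $(1-\eta)f(\OPT)\le2\ALG+k\eta$, which is more than we need.

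So assume $n\ge1$. A record created in Step~1 would have $c=w$, so ours was created in Step~3, from a set $H$ with median $h$. We have $\max H=c$, since no such homogeneous set remained after time $c-1$. The checkpoint preceding $h$ at that time is smaller than $w$: it is still present or has expired, because pruning it would have replaced our record. Thus the $L$ \emph{left} checkpoints of $H$, those below $h$, are smaller than $w$. The $L$ \emph{right} checkpoints are at least $h^+\ge w$.

\subsection{Stored Substitutes for the Optimal Items}

Let $H'$ be $H$ without its first $R$ elements and without $c$. Any set $S\subseteq H'$ of size at most $R$ can be padded to size $R$ with those first elements. Complete it once with $c$ and once with the successor of $\max S$ in $H$, and compare the colors. It follows that $Y(S)$ does not change between these two times. We use the lists as they stand at time $c$, and write $y(S,q)$ for the $q$th item of $Y(S)$. For a set $Q$ of indices, $y(S,Q)$ is the corresponding set of items. Homogeneity and Lemma~\ref{lem:rep} give two properties, for sets $T,T'\subseteq H'$ of size at most $R$.
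\begin{itemize}
\item[(H1)] If $\phi:T\to T'$ is an increasing bijection, then the map $y(S,q)\mapsto y(\phi(S),q)$, for $S\subseteq T$, preserves signatures.
\item[(H2)] Let $u=\max T$ be a left checkpoint and let $o\in O_1$. For any $N$ or fewer flats that miss $o$, the list $Y(T)$ has an item outside them with the same type as $o$ over $X(T-u)$.
\end{itemize}

Remove from $H'$ the at most $k$ checkpoints $u$ for which an item of $O_1$ arrives at or after $u$ and before the successor of $u$ in $H$. The lists $Y(S)$ with $S\subseteq H'$ now avoid $\OPT$.

Since $L$ is large, there is a set $U$ of $R$ left checkpoints in $H'$ with the following property. For all $o\in O_1$, $j$ and $Q$, and $S\subseteq U$ with $|S|\le r$, whether $o\in\cl_j\,y(S,Q)$ depends on $S$ only through $|S|$. To find $U$, color each $r$-set by the truth values of these statements for its prefixes, take a homogeneous set of size $R+r$, and drop its last $r$ elements.

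Let $u_1<\dots<u_r$ be the first $r$ elements of $U$, and let $v_1<\dots<v_r$ be right checkpoints in $H'$. For $0\le a\le r$, let $T^a_l$ consist of the first $l$ elements of the sequence
\[
u_1,\dots,u_a,\ v_{a+1},\dots,v_r .
\]
The next lemma transfers information about $O_1$ from left checkpoints to right ones.

\begin{lemma}\label{lem:transfer}
If $o\in O_1$ lies in $\cl_j\,y(T^r_l,Q)$, then it lies in $\cl_j\,y(T^a_l,Q)$ for every $a$.
\end{lemma}

\begin{proof}
We may assume $a<l$. Let $P=\{u_1,\dots,u_a\}$. For a set $S\subseteq H'$ of $l-a$ checkpoints after $P$, put $K(S)=\cl_j\,y(P\cup S,Q)$. By the choice of $U$, we have $o\in K(S)$ whenever $S\subseteq U$. Suppose that $o\notin K(S^*)$, where $S^*=\{v_{a+1},\dots,v_l\}$.

Choose $S_1<\dots<S_{k+1}<u$ in $U$ after $P$, where $<$ means that one set lies entirely before the next. Apply (H2) to $T=P\cup S_1\cup\dots\cup S_{k+1}+u$. It gives an item of $Y(T)$ that lies in all of $K(S_1),\dots,K(S_{k+1})$ but not in $K(S^*)$. Since $|T\cup S^*|\le R$, (H1) shows that such an item exists for \emph{every} configuration $P<S_1<\dots<S_{k+1}<u<S^*$ in $H'$ with these sizes.

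Now take $S_1<\dots<S_{2k+2}$ in $H'$ after $P$, with a spare checkpoint between consecutive sets. For each $i\ge k+2$, some item lies in the $k+1$ flats preceding $K(S_i)$ but not in $K(S_i)$. So the flats $K(S_{k+1})\cap\dots\cap K(S_i)$, for $k+1\le i\le2k+2$, strictly decrease. A matroid of rank at most $k$ has no chain of $k+2$ flats, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:array}
There are distinct items $x_{m,i}\notin\OPT$, for \emph{rounds} $m\in[2E]$ and \emph{classes} $i\in[n]$, that arrived before $c$ and have the following properties. Call the first $E$ rounds \emph{early} and the others \emph{late}.
\begin{itemize}
\item[(a)] Late items lie in the window and in the base of our record. Any set of items $x_{m,i}$ with distinct classes, together with $O_2$, is feasible.
\item[(b)] For $j\le2n$, the signature of the items of $j$ rounds, listed in order, depends only on $j$.
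\item[(c)] If $S$ consists of early items with distinct classes other than $i$, then $S+o_i$ is feasible and has the same rounded value as $S+x_{2E,i}$.
\end{itemize}
\end{lemma}

\begin{proof}
Give the steps $l=1,\dots,r$ the classes $1,\dots,n$ cyclically. We choose indices $q_1,\dots,q_r$ and put $y^a_l=y(T^a_l,q_l)$. We maintain an invariant for every $a$: if for each class $i$ we pick either $o_i$ or an already chosen $y^a_l$ of class $i$, then these items together with $O_2$ are feasible. Initially this says that $\OPT$ is feasible.

Suppose step $l$ has class $i$. Consider any $a$, any pick $S$ for the other classes, and any matroid $\mathcal M_j$. Let $Q$ be the set of indices $q$ with $y(T^a_l,q)\in\cl_j(S\cup O_2)$. By the invariant $o_i\notin\cl_j\,y(T^a_l,Q)$, and so $o_i\notin\cl_j\,y(T^r_l,Q)$ by Lemma~\ref{lem:transfer}. This produces at most $(p+1)(r+1)^{k+1}\le N$ flats that miss $o_i$. By (H2) we can choose $q_l$ so that $y^r_l$ avoids them all and has the type of $o_i$ over $X(T^r_{l-1})$. Then $q_l$ is in none of the sets $Q$, which preserves the invariant.

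Group the steps into rounds of $n$ consecutive steps. Color each set of $2n$ rounds by the signature of its items $y^r_l$. Since $r$ is large, there are $2E+2n$ homogeneous rounds, and we keep the first $2E$. Then (b) holds for the items $y^r_l$. So does (c), because $X(T^r_{l-1})$ contains $y^r_1,\dots,y^r_{l-1}$, and earlier items are the only ones that (c) involves.

Let $a$ be the last step of the $E$th kept round, and let the $x_{m,i}$ be the items $y^a_l$ of the kept rounds. This leaves the early items unchanged, and by (H1) it preserves (b) and (c). Each late item arrived at or after a right checkpoint, which with the invariant gives (a). The items are distinct because they arrived in different intervals between checkpoints of $H$.
\end{proof}

\subsection{The Approximation Ratio}

For a sequence $\sigma$ of distinct classes, take one item of each of these classes, from increasing rounds in the order given by $\sigma$. We call this set a \emph{copy} of $\sigma$. By Lemma~\ref{lem:array}(b), all copies have the same rounded value $F(\sigma)$. A late copy is a possible output, so $0\le F(\sigma)\le\ALG$, and every copy has value within $\eta$ of $F(\sigma)$.

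Let $\sigma$ be an ordering of $[n]$, and let $\sigma_I$ be its restriction to a set $I$ of classes. We use the same notation to restrict a copy. If $I$ contains each class independently with probability $t$, define
\begin{gather*}
P_\sigma(t)=\E F(\sigma_I),\\
d^+_\sigma(t)=\sum_i\E\bigl[F(\sigma_{I-i}\circ i)-F(\sigma_{I-i})\bigr],\qquad
d^-_\sigma(t)=\sum_i\E\bigl[F(i\circ\sigma_{I-i})-F(\sigma_{I-i})\bigr].
\end{gather*}
Note that $P'_\sigma(t)=\sum_i\E[F(\sigma_{I+i})-F(\sigma_{I-i})]$.

\begin{lemma}\label{lem:key}
For all orderings $\sigma,\tau$ and all $s,t\in(0,1]$,
\[
(1-\eta)f(\OPT)\le2\ALG-P_\tau(t)+d^+_\sigma(s)+(s+t-1)_+\,d^-_\tau(t)+O(k\eta).
\]
\end{lemma}

\begin{proof}
Let $A=\{a_1,\dots,a_n\}$ be an early copy of $\sigma$, where $a_i$ has class $i$. Let $A'$ be a late copy of $\sigma$, and let $B$ be a copy of $\tau$ in still later rounds. Draw independent uniform $\xi_i\in[0,1]$, and put $I=\{i:\xi_i\le t\}$ and $I'=\{i:\xi_i>1-s\}$.

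Apply Lemma~\ref{lem:ext} to our record with $C=B_I\cup A'_{I'\setminus I}$, $O'=O_2$ and $K=\emptyset$. We get a set $J$ with
\begin{equation}\label{eq:second}
f(C\cup J\cup O_2)\le2f(C\cup J)-f(C)+k\eta\le2\ALG-f(C)+k\eta .
\end{equation}
The sets $O_1$, $A$ and $C\cup J\cup O_2$ are pairwise disjoint. By submodularity,
\begin{align*}
f(\OPT\cup A_{I'}\cup C\cup J)\le{}&f(C\cup J\cup O_2)+f(A_{I'\setminus I}|B_I)\\
&+\sum_{i\in I\cap I'}f(a_i|B_{I-i})+\sum_{i}f(o_i|A_{I'-i}).
\end{align*}
The sets $A_{I'\setminus I}\cup B_I$ and $C$ are copies of the same sequence. So by~\eqref{eq:second}, the first two terms total at most $2\ALG-f(B_I)+O(k\eta)$.

Now take expectations. The event $i\in I\cap I'$ has probability $(s+t-1)_+$ and is independent of $I-i$. Hence the first sum has mean $(s+t-1)_+d^-_\tau(t)\pm O(k\eta)$. By Lemma~\ref{lem:array}(c), the second has mean $d^+_\sigma(s)\pm O(k\eta)$.

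Since $E\ge2kD$, we can repeat this $D$ times with disjoint copies $A,A',B$. Each time we use the set $G$ of Lemma~\ref{lem:ext} to exclude the items of earlier sets $J$ outside $\OPT$. The claim follows from~\eqref{eq:disjoint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Phi(t)=\max_\sigma P_\sigma(t)$, so that $0\le\Phi\le\ALG$. For each $t\in(0,1]$ fix a maximizer $\sigma$ and put $d(t)=P'_\sigma(t)$. As $\Phi$ is a maximum of finitely many polynomials, $\Phi(t)=\Phi(0)+\int_0^td$.

Moving class $i$ to the end of a maximizer $\sigma$ changes $P_\sigma(t)$ by $t\,\E[F(\sigma_{I-i}\circ i)-F(\sigma_{I+i})]$, and this cannot be positive. Summing over $i$ gives $d^+_\sigma(t)\le d(t)$. Moving $i$ to the front gives $d^-_\sigma(t)\le d(t)$ in the same way. By Lemma~\ref{lem:key} there is a number $\nu=(1-\eta)f(\OPT)-2\ALG-O(k\eta)$ with
\begin{equation}\label{eq:lp}
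d(s)\ge\nu+\Phi(t)-(s+t-1)_+\,d(t)\qquad\text{for all }s,t\in(0,1].
\end{equation}

We claim that $\nu\le\frac{\sqrt3-1}2\,\Phi(1)$, and may assume $\nu>0$. Taking $t=1-s$, or $s=t=1$, shows that $\delta=\inf d\ge\nu/2>0$. Given $\gamma>0$, fix $t$ with $d(t)\le\delta+\gamma$, and put $x=\Phi(t)+(1-t)\delta\le\Phi(1)$. For every $s$,
\[
d(s)\ge\nu+x-s\delta-\gamma .
\]
For $s\ge1-t$ this is immediate from~\eqref{eq:lp}. For $s<1-t$, use~\eqref{eq:lp} with $1-s$ in place of $t$, together with $\Phi(1-s)\ge\Phi(t)+(1-s-t)\delta$.

Put $\zeta=\nu+x-\delta-2\gamma$. Then $d(s)-\delta\ge(\zeta-s\delta)_+$ for all $s$, and the case $s=t$ of the last display gives $\zeta\le t\delta$. Therefore
\[
x-\delta=\Phi(t)-t\delta\ge\int_0^t(\zeta-s\delta)_+\,ds=\frac{\zeta_+^2}{2\delta}.
\]
Writing $\delta=x(1+\cos\varphi)/2$ with $\varphi\in[0,\pi]$, we obtain
\[
\nu+x-2\gamma\le\delta+\sqrt{2\delta(x-\delta)}=\frac x2\bigl(1+\cos\varphi+\sqrt2\sin\varphi\bigr)\le\frac{1+\sqrt3}2\,x .
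\]
Since $x\le\Phi(1)$ and $\gamma$ is arbitrary, the claim follows.

Hence $(1-\eta)f(\OPT)\le\frac{3+\sqrt3}2\ALG+O(k\eta)$. We have $\frac2{3+\sqrt3}=1-1/\sqrt3$ and $f(\OPT)>1/2$, so it suffices to take $\eta$ small.
\end{proof}

\subsection{Space Proportional to \boldmath$\sqrt W$}

The dependence on $W$ in Theorem~\ref{thm:lower} is also tight. We combine Lemma~\ref{lem:ext} with the backward and forward passes of Epasto et al.~\cite{ELVZ}.

\begin{theorem}\label{thm:sqrt}
In the setting of Theorem~\ref{thm:upper}, there is a deterministic feasible-query $(1/2-\eps)$-approximation that stores at most $g(k,p,\eps)\sqrt W\log(2M)$ items, for some function $g$.
\end{theorem}

\begin{proof}
Cut the stream into blocks of $\lceil\sqrt W\rceil$ items and store the current block. When a block ends, run $\Ext(\emptyset)$ on it in reverse order. Then start $\Ext(Z)$ on all subsequent items, where $Z$ lists the items just kept. Discard these when the whole block has expired. The space bound follows.

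Consider the block in which the window starts. If it is the current block, we have stored the whole window. Otherwise let $O_1$ be the part of $\OPT$ in this block, and let $O_2$ be the rest. Apply Lemma~\ref{lem:ext} to the reverse pass with $C=\emptyset$, $O'=O_1$ and $K=O_2$. The resulting set $J_1$ lies in the window, because the block was read in reverse. Apply the lemma to the forward process with $C=J_1$, $O'=O_2$ and $K=\emptyset$ to get $J_2$. For $J=J_1\cup J_2$,
\[
f(\OPT\cup J)\le f(J)+f(O_2|J)+f(O_1|J_1)\le2f(J)+2k\eta .
\]
Repeat this $D$ times, excluding previously chosen items outside $\OPT$, and apply~\eqref{eq:disjoint}.
\end{proof}

\section{Application to Maximum Coverage}

For coverage functions, Algorithm~1 matches the seven-point example. Write $\chi_S$ for the indicator vector of the points covered by $S$, and use the inner product given by the point weights. Then
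\[
\|\chi_S\|^2=f(S),\qquad f(S\cup S')=f(S)+f(S')-\langle\chi_S,\chi_{S'}\rangle .
\]

\begin{lemma}\label{lem:mean}
Suppose that $2D$ nonnegative vectors have squared norms at most $2$, and that their pairwise inner products lie in an interval of length $3\eta$. Split them into two groups of $D$. Then the means of the groups are at distance at most $\sqrt{10\eta}$.
\end{lemma}

\begin{proof}
Let $\kappa\ge0$ be the least pairwise inner product. The squared distance is at most
\[
D^{-2}\bigl(4D+2D(D-1)(\kappa+3\eta)-2D^2\kappa\bigr)\le10\eta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cover}
For coverage functions subject to $p$ matroid constraints over sliding windows, there are deterministic algorithms that store at most $g(k,p,\eps)\log(2M)$ items, for some function $g$, and achieve
\begin{itemize}
\item[(i)] a $(3/7-\eps)$-approximation with feasible queries;
\item[(ii)] a $(1/2-\eps)$-approximation with arbitrary queries on stored items.
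\end{itemize}
\end{theorem}

\begin{proof}
(i) We first show that moving one class $i$ within a sequence changes $F$ by $O(\sqrt\eta)$. Since $E$ is large, Ramsey's theorem gives $2D+n$ rounds on which the inner products between the class-$i$ items agree up to $\eta$. Within these rounds, take a copy $S$ of the sequence without $i$. Leave a group of $D$ rounds free at the old position of $i$, and another at the new position.

Average $f(S+x)=f(S)+f(x)-\langle\chi_S,\chi_x\rangle$ over the class-$i$ items $x$ of each group. The averages are within $\eta$ of the two values of $F$. By Lemma~\ref{lem:mean} and the Cauchy--Schwarz inequality, they differ by $O(\sqrt\eta)$.

It follows that $d^\pm_\sigma(t)\le P'_\sigma(t)+O(k\sqrt\eta)$ for every $\sigma$. Let $B$ be a late copy of any ordering $\sigma$, and let $w_j$ be the weight of the points covered by exactly $j\ge1$ items of $B$. Then $P'_\sigma(t)=\sum_jw_j\,j(1-t)^{j-1}\pm O(k\eta)$. Lemma~\ref{lem:key} with $\tau=\sigma$, $s=1/3$ and $t=1$ gives
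\[
(1-\eta)f(\OPT)\le2\ALG-f(B)+\sum_jw_j\Bigl(j\bigl(\tfrac23\bigr)^{j-1}+\tfrac13\mathbf 1_{j=1}\Bigr)+O(k\sqrt\eta).
\]
The coefficient of $w_j$ equals $4/3$ for $j=1,2,3$ and is smaller for $j\ge4$. Since $\sum_jw_j=f(B)\le\ALG$, the right side is at most $\frac73\ALG+O(k\sqrt\eta)$.

(ii) Run Algorithm~1 with signatures that record the rounded values of all sets, feasible or not. All the previous lemmas remain valid. Let $\sigma$ maximize $F$ among the orderings of $[n]$. Take $D$ early and $D$ late copies of $\sigma$, each entirely before the next. By Lemma~\ref{lem:array}(b), the union of any two has the same rounded value. So their vectors $\chi$ satisfy the hypothesis of Lemma~\ref{lem:mean}.

For an early copy $A$, Lemma~\ref{lem:array}(c), the maximality of $\sigma$ and submodularity give
\[
\sum_if(o_i|A)\le d^+_\sigma(1)+O(k\eta)\le P'_\sigma(1)+O(k\eta)\le F(\sigma)+O(k\eta).
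\]
Now $f(o_i|A)=f(o_i)-\langle\chi_{o_i},\chi_A\rangle$, and the means of the early and late vectors are close. So some late copy $B$ satisfies $f(O_1|B)\le f(B)+O(k\sqrt\eta)$. Adding~\eqref{eq:second} with $C=B$ and using monotonicity gives $f(\OPT)\le2\ALG+O(k\sqrt\eta)$.

In both parts it remains to take $\eta$ small.
\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:sqrt} and~\ref{thm:cover} give the following.

\begin{corollary}
Fix $k\ge3$, $p\ge1$ and $M\ge7$. For maximum coverage subject to $p$ matroid constraints over sliding windows, the supremum of the ratios achievable with feasible queries and $o(\sqrt W)$ stored items is $3/7$. Every fixed ratio strictly between $3/7$ and $1/2$ takes $\Theta(\sqrt W)$ stored items with feasible queries, and $O(1)$ stored items with arbitrary queries.
\end{corollary}

\end{document}
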